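\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}

\title{A short proof of the boosting theorems for top-down multiclass decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choromanska, Choromanski and Bojarski showed that a decision tree whose splits weakly optimize the LOMtree objective reduces three criteria: Shannon entropy, Gini-entropy and a modified Gini-entropy. Their proof requires a strong concavity bound and a multiplicative recurrence for each criterion. We prove the same three guarantees, with the same constants, by following the Shannon entropy alone. Its total decrease is at least a harmonic sum. The other two criteria are compared with it once, on the final tree, by $\ln z\le z-1$ and the Cauchy--Schwarz inequality. The argument also lowers the exponent in the modified Gini bound from order $k^{3/2}$ to order $k$, where $k$ is the number of classes.
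\end{abstract}

\noindent\textbf{Keywords:} multiclass classification, decision trees, boosting, entropy

\section{Introduction}

When the number of classes is very large, a tree of binary classifiers can predict a label much faster than a method that scores every class. The LOMtree algorithm of \citet{CL15} grows such a tree from the root down, using an objective $J$ that rewards balanced splits which keep each class together. The main result of \citet{CCB16} consists of three boosting theorems for this objective. They bound the number of splits needed to bring the Shannon entropy, the Gini-entropy and the modified Gini-entropy of the tree below a given level. Our contribution is a short, self-contained proof of all three.

\citet{KM99} introduced the view of top-down tree learning as boosting, and \citet{TM03} recast it in terms of mutual information, allowing many classes. \citet{CL15} showed that a split lowers the entropy by an amount proportional to $J^2$, using strong concavity of the entropy in the $\ell_1$-norm. \citet{CCB16} carried out this program for each of the three criteria (see also \citealp{CJ19}). For each one they bound its range, establish a modulus of strong concavity, change norms where necessary, and obtain a multiplicative recurrence, which they solve in dyadic blocks. The entropy analysis was extended to trees of higher arity by \citet{JCS17} and to multi-label problems by \citet{MC20}. The argument closest to ours is that of \citet{DKLM17}. They assume that each split has a fixed information gain and add up the gains in a harmonic sum; \citet{BLMT22} use the same summation for binary labels. We borrow this step. Neither of these two papers treats the objective $J$ or the multiclass Gini criteria in its boosting theorem.

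What we add is the observation that the two Gini criteria need no analysis of individual splits. The additive entropy bound already implies all three theorems, including their constants. This removes the three multivariate strong concavity bounds, the change of norms and the recurrences. The inequalities we use in their place are classical, and we derive them where they are needed. They are the two-point case of Pinsker's inequality \citep{CT06} and the bound of relative entropy by $\chi^2$-divergence \citep{GS02}. For two classes, the general idea that guarantees for entropy carry over to the Gini criterion also appears in \citet{PW18}. Section~\ref{sec:obj} gives the one property of $J$ that we need, Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:con} concludes.

\section{Objective function and its theoretical properties}
\label{sec:obj}

This section concerns a single node of the tree. All probabilities and entropies in it are conditional on reaching that node.

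\subsection{Objective function}

A random example $(x,y)$ has features $x\in\mathcal{X}$ and a label $y\in\{1,\dots,k\}$, where $k\ge2$. The node holds a hypothesis $h:\mathcal{X}\to\{-1,1\}$ from a class $\mathcal{H}$, and the sign of $h(x)$ selects the child that receives the example. Put
\[
\pi_i=P(y=i),\qquad P_i=P(h(x)>0\mid y=i),\qquad \beta=P(h(x)>0)=\sum_{i=1}^k\pi_iP_i,
\]
with $P_i=0$ if $\pi_i=0$. The objective of \citet{CL15} is
\[
J(h)=2\sum_{i=1}^k\pi_i\,|P_i-\beta| .
\]

\subsection{Theoretical properties of the objective function}

Write $H$ for Shannon entropy, with natural logarithms and $0\ln0=0$. The next lemma says that a split with a large objective has a large information gain. \citet{CL15} and \citet{CCB16} obtain a slightly sharper bound from the $k$-dimensional label distributions in the two children. Conditioning on the label instead leaves only a function of one variable.

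\begin{lemma}
\label{lem:gain}
Every hypothesis $h$ satisfies $H(y)-H(y\mid h(x))\ge J(h)^2/2$.
\end{lemma}

\begin{proof}
Let $b(p)=-p\ln p-(1-p)\ln(1-p)$. Expanding the entropy of the pair $(y,h(x))$ in both orders gives
\[
H(y)-H(y\mid h(x))=H(h(x))-H(h(x)\mid y)=b(\beta)-\sum_i\pi_i\,b(P_i).
\]
Since $b''(p)=-1/(p(1-p))\le-4$, the function $b(p)+2(p-\beta)^2$ is concave on $[0,1]$. Jensen's inequality, first for this function and then for the square, yields
\[
b(\beta)-\sum_i\pi_i\,b(P_i)\ \ge\ 2\sum_i\pi_i(P_i-\beta)^2\ \ge\ 2\Big(\sum_i\pi_i|P_i-\beta|\Big)^2=\frac{J(h)^2}{2}.\qedhere
\]
\end{proof}

\section{Main theoretical results}
\label{sec:main}

The setting is that of \citet{CCB16}. Fix a distribution of examples. For a leaf $l$, let the weight $w_l$ be the probability of reaching $l$, and let $\pi_{l,i}$ be the probability of label $i$ given that $l$ is reached. The tree starts as a single leaf, and each step splits a leaf of largest weight. After $t$ splits it has $t+1$ leaves and is assessed by the following sums over leaves $l$ and labels $i$:
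\begin{itemize}
\item the entropy $G_t^e=\sum_{l,i}w_l\,\pi_{l,i}\ln(1/\pi_{l,i})$;
\item the Gini-entropy $G_t^g=\sum_{l,i}w_l\,\pi_{l,i}(1-\pi_{l,i})$;
\item the modified Gini-entropy $G_t^m=\sum_{l,i}w_l\sqrt{\pi_{l,i}(\C-\pi_{l,i})}$, for a constant $\C>2$.
\end{itemize}

\begin{definition}[Weak Hypothesis Assumption, after \citealp{CL15}]
The assumption holds with advantage $\gamma\in(0,1/2]$ if the hypothesis $h$ used at each node that has been split satisfies $J(h)\ge2\gamma$.
\end{definition}

The original formulation asks for such a hypothesis under every distribution, and also requires $\gamma\le\min(\beta,1-\beta)$ at each node, which forces $\gamma\le1/2$. A tree grown with those hypotheses therefore satisfies the definition above.

Here are the three theorems of \citet{CCB16}. In each, the Weak Hypothesis Assumption is in force. At $\alpha=0$ the thresholds are infinite and nothing is asserted.

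\begin{theorem}
\label{thm:e}
If $0\le\alpha\le2\ln k$, then $G_t^e\le\alpha$ whenever
\[
t\ge\left(\frac{2\ln k}{\alpha}\right)^{E^e},\qquad E^e=\frac{4(1-\gamma)^2}{\gamma^2\log_2e}\,\ln k .
\]
\end{theorem}

\begin{theorem}
\label{thm:g}
If $0\le\alpha\le2(1-1/k)$, then $G_t^g\le\alpha$ whenever
\[
t\ge\left(\frac{2(1-1/k)}{\alpha}\right)^{E^g},\qquad E^g=\frac{2(1-\gamma)^2}{\gamma^2\log_2e}\,(k-1).
\]
\end{theorem}

\begin{theorem}
\label{thm:m}
If $\sqrt{\C-1}\le\alpha\le2\sqrt{k\C-1}$, then $G_t^m\le\alpha$ whenever
\[
t\ge\left(\frac{2\sqrt{k\C-1}}{\alpha}\right)^{E^m},\qquad E^m=\frac{2(1-\gamma)^2\,\C^3}{\gamma^2(\C-2)^2\log_2e}\,k\sqrt{k\C-1}.
\]
\end{theorem}

\subsection{Properties of the entropy-based criteria}

All three criteria are controlled by the entropy deficit
\[
D_t=\ln k-G_t^e .
\]
The following comparison holds for any tree, however it was grown.

\begin{lemma}
\label{lem:compare}
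Each criterion satisfies $G_t\le M\,(1-D_t/K)$, with the constants
\[
\begin{array}{c|ccc}
G_t & G_t^e & G_t^g & G_t^m\\ \hline
M & \ln k & 1-1/k & \sqrt{k\C-1}\rule{0pt}{2.6ex}\\
K & \ln k & k-1 & 2(k\C-1)
\end{array}
\]
\end{lemma}

\begin{proof}
For the entropy this is the definition of $D_t$. Let $Q=\sum_{l,i}w_l\pi_{l,i}^2$. From $\ln z\le z-1$ we get
\[
D_t=\sum_{l,i}w_l\,\pi_{l,i}\ln(k\pi_{l,i})\le kQ-1 .
\]
Hence $G_t^g=1-Q\le(k-1-D_t)/k$, which is the second claim. For the third, let $M=\sqrt{k\C-1}$. Since $\sum_{l,i}w_l=k$, the Cauchy--Schwarz inequality gives
\[
G_t^m\le\sqrt{k(\C-Q)}\le\sqrt{M^2-D_t}\le M\Big(1-\frac{D_t}{2M^2}\Big),
\]
where the last step is $\sqrt{1-z}\le1-z/2$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorems~\ref{thm:e}, \ref{thm:g} and~\ref{thm:m}]
Splitting a leaf lowers the entropy of the tree by the weight of that leaf times the information gain there. The gain is at least $2\gamma^2$ by Lemma~\ref{lem:gain}. The $s$-th split is made at the heaviest of $s$ leaves, whose weight is at least $1/s$. As the entropy at the root is at most $\ln k$, summing as in \citet{DKLM17} gives
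\begin{equation}
\label{eq:harmonic}
D_t\ \ge\ 2\gamma^2\sum_{s=1}^t\frac1s\ \ge\ 2\gamma^2\ln(t+1).
\end{equation}

It remains to match the constants. Each theorem assumes $t\ge(2M/\alpha)^E$, where $0<\alpha\le2M$ and $M$ is as in Lemma~\ref{lem:compare}. In each case $4\gamma^2E\ge K$. Indeed, $4(1-\gamma)^2\ge1$ and $2/\log_2e=\ln4$, while $\C^3/(\C-2)^2\ge\C$ and $k\C-1\ge3$, so
\[
4\gamma^2E^e\ge(2\ln4)\ln k,\qquad
4\gamma^2E^g\ge(\ln4)(k-1),\qquad
4\gamma^2E^m\ge(\sqrt3\ln4)\,k\C\ge2k\C .
\]
Put $u=\alpha/M\in(0,2]$. By \eqref{eq:harmonic}, and then by $\ln4\ge1$ and $\ln(2u)\le2u-1$,
\[
D_t\ \ge\ 2\gamma^2E\ln\frac2u\ \ge\ \frac K2\big(\ln4-\ln(2u)\big)\ \ge\ K(1-u).
\]
Lemma~\ref{lem:compare} now gives $G_t\le Mu=\alpha$.
\end{proof}

The next two remarks are by-products and are not used in the proof.

\begin{remark}[Sharper bounds]
The exponents entered only through $4\gamma^2E\ge K$, so each may be replaced by $K/(4\gamma^2)$. In Theorem~\ref{thm:m} this gives the exponent $(k\C-1)/(2\gamma^2)$, which is linear in $k$ and stays bounded as $\C\to2$. \citet{CCB16} suggested, on experimental grounds, that this theorem could be tightened. With the new exponent the proof also covers $\C\in[1,2]$, a range they left open. More directly, Lemma~\ref{lem:compare} and \eqref{eq:harmonic} show that after any number $t$ of splits with advantage $\gamma$,
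\begin{equation}
\label{eq:all}
G_t\le M\left(1-\frac{2\gamma^2\ln(t+1)}{K}\right).
\end{equation}
\end{remark}

\begin{remark}[Scope of the assumption]
Since $D_t\le\ln k$, inequality \eqref{eq:harmonic} shows that advantage $\gamma$ can be sustained only while $t+1\le k^{1/(2\gamma^2)}$. This limit applies equally to the original formulation. The thresholds in the theorems often exceed it: in Theorem~\ref{thm:e} they do so whenever $\gamma\le0.48$ and $\alpha\le\ln k$. For this reason \eqref{eq:all}, which applies from the first split on, is the more informative statement. If one assumes only that the heaviest leaf can be split with advantage $\gamma$ as long as $G_t>\alpha$, then the target is reached within the number of splits given in the theorems (rounded up). For all three criteria it is also reached within $k^{1/(2\gamma^2)}$ splits.
\end{remark}

\section{Conclusions}
\label{sec:con}

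The three boosting theorems for the LOMtree objective follow from one estimate: $t$ splits with advantage $\gamma$ reveal at least $2\gamma^2\ln(t+1)$ nats of information about the label. The only curvature computation needed is the second derivative of the binary entropy. The Gini-entropy and its modified version inherit their guarantees from a comparison on the final tree, and their strong concavity plays no role.

\end{document}
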